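# The Exact Asymptotic Risk of High-Dimensional Poisson Subspace Estimation, Attained with Limited Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the subspace containing the rates of a high-dimensional Poisson stream can be learned, and we show that limited memory costs nothing to first order. The model has fixed rank K ≥ 2, an incoherent subspace, bounded rates of comparable size, independent coefficients with an unknown nondegenerate law, and entries missing uniformly at random. The number of observed entries per vector must diverge, and the stream length must exceed the consistency threshold by a factor much larger than log²N, where N is the dimension. The number of counts per vector may vanish, stay bounded or diverge. Under these conditions we find the local minimax risk of every instance up to a factor 1+o(1). It equals the risk of Poisson regression with the hidden coefficients replaced by their posterior means. A one-pass algorithm attains it from a random start, using O(NK) memory and O(NK) operations per vector. We also find and attain the optimal tracking error for a small Gaussian drift that begins after a start-up period, provided the counts per vector do not vanish. In the same model, joint maximum likelihood can be inconsistent, and debiased principal component analysis can be worse than optimal by an arbitrarily large factor.**

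***Index Terms*—Count data, subspace estimation and tracking, local minimax risk, instrumental variables, missing data.**

## I. Introduction

Photon counters, network monitors and text collections produce long streams of sparse count vectors. A standard model takes each vector to be Poisson, with a rate in an unknown $K$-dimensional subspace of $\mathbb R^N$. The subspace must be learned even though each vector carries its own hidden coefficients, many entries are missing, and the past cannot be stored.

For additive noise, memory-limited methods are well developed. They include recursive least squares [2], and the block power method and Oja's rule, which have global guarantees [3]–[5]. Wang and Chi [1] posed the problem for Poisson data. They alternate between fitting the coefficients of the newest vector and updating the rows of the subspace. The Poisson likelihood does not reduce to a few running sums, so their memory-limited algorithm optimizes a bound on it. Their convergence theory covers only the variant that stores the stream, and it concerns a penalized loss rather than the true subspace. Their experiments suggest that little is lost by discarding the past. Two questions remain: what is the best possible accuracy, and can a memory-limited algorithm reach it?

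The batch literature addresses the first question up to constants or logarithms. This includes Poisson matrix recovery [7], [8], low-rank distributions [9], [10], and subspace estimation under heteroskedastic noise and missing data [13], [14]. Debiased principal component analysis (PCA) is a standard subspace estimator for counts [11], [12], and a distributional theory is available for related spectral methods [15]. Such a theory describes one estimator and does not show that it is best. Sharper results concern dense data. Examples are likelihood inference when every coefficient vector can be estimated consistently [16], and Bayes risk formulas for known priors [17]. With a few counts per vector, the coefficients are incidental parameters in the sense of Neyman and Scott [6]. To our knowledge, the optimal risk in this regime was not known even for batch estimators.

This paper answers both questions in high dimension, under the conditions of Section II and Theorem 1. Let entry $i$ have rate $\rho d_i^Ta$ and be observed with probability $p$. Let $\bar a$ be the posterior mean of the coefficient $a$ given one observed vector. The local minimax squared error after $t$ vectors is $(1+o(1))R$, where

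$$R=\frac1N\sum_{i=1}^N\operatorname{Tr}\big[(t\rho p\,J_i)^{-1}\big],\qquad J_i=\mathbb E\left[\frac{\bar a\bar a^T}{d_i^T\bar a}\right].\tag{1}$$

If the coefficients were given, row $i$ would be a Poisson regression with information $\rho p\,\mathbb E[aa^T/d_i^Ta]$ per vector. The whole cost of hiding them is therefore the replacement of $a$ by $\bar a$. The lower bound holds for estimators that store everything and know the law of $a$. The matching algorithm does neither. It keeps the two-step form of [1], but it learns an approximate posterior mean and uses it as an instrument in an exactly unbiased linear equation.

Several ingredients are classical. Using some coordinates as instruments for others goes back to Madansky [18], and estimated optimal instruments were studied by Newey [19]. Predicting held-out coordinates to learn a denoiser appears in [20], and our treatment of missing entries is the augmentation of [21]. We initialize as in [3], [4]. Refining a spectral estimate row by row to reach an oracle bound is familiar from community detection [22]. The lower bounds use the van Trees inequality [23], [24], and the tracking gain is the usual Kalman choice [25]. The contribution is formula (1), valid uniformly over the number of counts per vector, and its attainment in linear memory without knowledge of the coefficient law.

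Section II sets up the model, and Section III gives the algorithm. Section IV states the main theorems. Section V compares them with maximum likelihood and PCA, and Section VI lists what remains open. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $P_V$ and $P_V^\perp$ project onto a subspace $V$ and its complement. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. "With high probability" (w.h.p.) means with probability tending to one.

## II. Signal Model and Problem Statement

The stream is

$$y_n\sim\operatorname{Pois}(\rho Da_n),\qquad n=1,\dots,t,\tag{2}$$

with entries independent given $a_n$. The matrix $D\in\mathbb R^{N\times K}$ has rows $d_i^T$ and column space $V$. The $a_n$ are i.i.d. with unknown law $G$. Independent Bernoulli$(p)$ variables $\chi_{n,i}$ mark the observed entries, and $o_n=(\chi_{n,i},\chi_{n,i}y_{n,i})_{i\le N}$ is the observation. We drop the index $n$ for a generic vector.

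Fix $K\ge2$ and $\kappa\ge1$. We assume:

**A1)** $D^TD=NI$, and $\|d_i\|\le\kappa$ for all $i$.

**A2)** Almost surely, $\|a\|\le\kappa$ and $d_i^Ta\ge1/\kappa$ for all $i$. Also $\mathbb E[aa^T]\succeq I/\kappa$.

**A3)** $0<\rho\le\kappa$.

Two-sided bounds on the rates are also assumed in [1]. Here their common scale $\rho$ may tend to zero. The factors need not be nonnegative, and $G$ may be discrete or continuous.

Four derived quantities are used throughout:

$$\lambda=\rho pN,\qquad \nu=\min\{\lambda,1\},\qquad m=t\rho p\nu,\qquad \omega=\min\{pN,\ m/\log^2N\}.$$

Up to constants, $\lambda$ is the expected number of counts in an observed vector. The effective sample size $m$ is, up to constants, the expected number of counts in one row that share their vector with a count from another row.

Limits are taken along arbitrary sequences of instances with $K$ and $\kappa$ fixed, so every statement is uniform over A1–A3. The letter $C$ and the constants in $O(\cdot)$ depend only on $K$ and $\kappa$, except in complexity bounds, where they are absolute. The algorithm knows $K,\kappa,N,\rho,p$ and $t$.

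An estimate is a $K$-dimensional subspace $\hat V$, with loss

$$\mathcal L(\hat V,V)=\|P_{\hat V}^\perp P_V\|_F^2=\|P_{\hat V}^\perp D\|_F^2/N.$$

This is $K$ times the square of the normalized error used in [1]. Define $\bar a=\mathbb E[a\mid o]$, and define $J_i$ and $R$ by (1). Lemma 2 shows that $R\asymp1/m$.

## III. Proposed Algorithm Based on Learned Instruments

### A. An Unbiased Linear Equation

Put $x_i=\chi_iy_i/(\rho p)$. Given $a$, these variables are independent, and

$$\mathbb E[x_i\mid a]=d_i^Ta,\qquad \operatorname{Var}(x_i\mid a)\le C/(\rho p).\tag{3}$$

Suppose a small set of reference rows provides a noisy but unbiased estimate $\tilde a$ of $a$. Let $w$ be any function of rows other than $i$ and the reference rows. Then

$$\mathbb E\big[w\,(x_i-\tilde a^Td_i)\big]=0.$$

This equation is linear in $d_i$, so its empirical version needs only two running sums. A poor choice of $w$ increases the variance but leaves the equation unbiased. We will learn a $w$ close to $\bar a/(d_i^T\bar a)$.

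### B. Start-Up and Encoding

Set

$$L=\lceil\log\log\omega\rceil,\qquad b=\lceil t/\sqrt m\rceil,\qquad t_0=b(\lceil\log_2N\rceil+3).$$

The first $t_0$ vectors are read in blocks of length $b$. When $\omega\to\infty$,

$$t_0=o(t),\qquad b\rho p\nu\ge\sqrt\omega\log N,\qquad \rho p\le\kappa\nu,\qquad\omega\le N.\tag{4}$$

*Rough subspace.* Draw a uniformly random $N\times K$ matrix $Q$ with orthonormal columns. For each of the first $\lceil\log_2N\rceil+1$ blocks, replace $Q$ by an orthonormal basis of the columns of $MQ$, where

$$M=\frac1{bN}\sum_{n\in\text{block}}\big(x_nx_n^T-\operatorname{diag}(x_nx_n^T)\big).$$

Only the product $MQ$ is accumulated. Let $u_i^T$ be the rows of the final $\sqrt NQ$.

*Cells and folds.* Let $\mathcal C$ be a $1/L$-net of the ball of radius $2\kappa$ in $\mathbb R^K$, with $|\mathcal C|\le(CL)^K$. The cell $c_i$ of row $i$ is the point of $\mathcal C$ nearest to $u_i$. Assign each row independently and uniformly to one of the folds $\mathcal F_1,\dots,\mathcal F_L$. Let $\mathcal O_l$ be the set of rows outside $\mathcal F_1\cup\mathcal F_l$. The reference is

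$$\tilde a=\frac LN\sum_{j\in\mathcal F_1}u_jx_j.$$

*Encoders.* For each fold $l$, the encoder $g_l$ uses only the rows in $\mathcal O_l$.

- If $\lambda>\sqrt L$, take $g_l=N^{-1}\sum_{j\in\mathcal O_l}u_jx_j$.
- If $\lambda\le\sqrt L$, total the observed counts of $\mathcal O_l$ within each cell and cap each total at $L$. Call the resulting list the label $h_l$. Use one block to tabulate the average of $\tilde a$ for each label, with value zero for unseen labels. Afterwards, $g_l$ is the table entry for the current label.

In both cases, project $g_l$ onto the ball of radius $2\kappa$. There are at most $(L+1)^{|\mathcal C|}=\omega^{o(1)}$ labels.

### C. Memory-Limited Subspace Update

Write $[z]$ for $z$ clipped to the interval $[1/\kappa,\kappa^2]$. For row $i$, with fold $l$ and cell $c$, define

$$w_{l,c}=\frac{g_l}{[c^Tg_l]},\qquad x_i^+=x_i+\Big(1-\frac{\chi_i}p\Big)c^Tg_l.$$

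Let $\hat J_{l,c}$ be the average of $w_{l,c}g_l^T$ over the last start-up block. Put $\Gamma_{l,c}=\sigma(\rho p\hat J_{l,c})^{1/2}$, where $\sigma$ is the drift level. For a fixed subspace, $\sigma=0$.

**Algorithm 1: Memory-limited estimation with learned instruments**

1. Run the start-up on the first $t_0$ vectors. Set all $r_i\in\mathbb R^K$ and $S_{l,c}\in\mathbb R^{K\times K}$ to zero.
2. For each later vector, compute $\tilde a$ and the encoders. Update every row and every pair $(l,c)$ by
$$r_i\leftarrow(I-\Gamma_{l,c})r_i+w_{l,c}x_i^+,\qquad S_{l,c}\leftarrow(I-\Gamma_{l,c})S_{l,c}+w_{l,c}\tilde a^T.$$
3. Output $\hat d_i=S_{l,c}^{-1}r_i$, or zero if $S_{l,c}$ is singular. Let $\hat V$ be a $K$-dimensional space containing the columns of the resulting matrix $\hat D$.

The tables and the matrices indexed by $(l,c)$ occupy $\omega^{o(1)}=o(N)$ numbers. The total memory is therefore $O(NK)$. The amortized work per vector is $O(NK)$ when $\sigma=0$, and $O(NK^2)$ otherwise.

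## IV. Performance Analysis

We begin with a fixed subspace.

**Theorem 1.** *Assume A1–A3 and $\omega\to\infty$. For Algorithm 1 with $\sigma=0$, there are events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that*

$$\mathbb E\big[\mathcal L(\hat V,V)\,1_{\mathcal E}\big]\le(1+o(1))R.$$

The converse is stated for a truncated loss. Discarding an event of vanishing probability therefore cannot circumvent it.

**Theorem 2.** *Assume A1–A3, $pN\to\infty$ and $m\to\infty$. Let $A\to\infty$ with $AR\to0$. Let $\mathcal N$ be the set of matrices $D'$ with $\max_i\|d_i'-d_i\|^2\le AR$, and write $V'$ for the column space of $D'$. Every estimator, even one that knows $G$ and the center $D$ and has unlimited resources, satisfies*

$$\sup_{D'\in\mathcal N}\ \mathbb E_{D',G}\min\{\mathcal L(\hat V,V'),AR\}\ge(1-o(1))R.$$

By Lemma 3, $R$ varies by a factor $1+o(1)$ over $\mathcal N$. After normalization, the members of $\mathcal N$ satisfy A1–A3 with $2\kappa$ in place of $\kappa$. The two theorems thus identify $R$ as the local asymptotic minimax risk when $\omega\to\infty$.

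An estimator may ignore extra data, and $m$ may diverge arbitrarily slowly in Theorem 2. Hence uniform consistency is impossible when $m$ is bounded. Theorem 1 applies once $m$ exceeds this threshold by a factor much larger than $\log^2N$.

We next allow the subspace to move. Replace $D$ in (2) by $D_n$, where $D_n=D$ for $n\le t_0$ and

$$D_n=D+\varphi(\sigma W_n),\qquad n>t_0.\tag{5}$$

The entries of $W_n$ are independent standard Gaussian random walks started from zero at time $t_0$, independent of the coefficients and masks. The function $\varphi$ acts entrywise. It is smooth and 1-Lipschitz, equals the identity on $[-\tau,\tau]$, and is bounded by $2\tau$, where $\tau=(\log N)^{-1/2}$. Its only role is to keep the rates positive, and w.h.p. it is never active below. Let $V_t$ be the column space of $D_t$.

**Theorem 3.** *Assume A1–A3 for $(D,G)$, $\omega\to\infty$ and $\lambda\ge1/\kappa$. Let $\sigma$ be known, with $m\sigma^2t\to\infty$ and $\sigma^2t\log^2N\to0$. Put*

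$$R_\sigma=\frac\sigma N\sum_{i=1}^N\operatorname{Tr}\big[(\rho pJ_i)^{-1/2}\big].$$

*Under (5), Algorithm 1 satisfies $\mathbb E[\mathcal L(\hat V,V_t)1_{\mathcal E}]\le(1+o(1))R_\sigma$ for events with $\mathbb P(\mathcal E)\to1$. For any $A\to\infty$, every estimator based on $o_1,\dots,o_t$, $D$ and $G$ satisfies*

$$\mathbb E\min\{\mathcal L(\hat V,V_t),AR_\sigma\}\ge(1-o(1))R_\sigma.$$

The conditions on $\sigma$ say that the total drift is small, but much larger than the tracking error.

## V. Comparison with Existing Estimators

Neither of the two usual approaches attains (1) in general. Both examples have $K=2$, $p=1$, even $N$ and $\omega\to\infty$, so Theorem 1 applies to them.

### A. Joint Maximum Likelihood

Maximizing the Poisson likelihood over both nonnegative factors is Kullback–Leibler nonnegative matrix factorization. It is the objective of [1] without the two penalties. Let $v_1,\dots,v_N$ be equally spaced from $-1$ to $1$. Give entry $i$ the rate $(\lambda/N)(1+\alpha v_i)$, where $\alpha=\pm1/2$ with equal probability.

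**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently small fixed $\lambda>0$, w.h.p. every global maximizer of the joint likelihood has subspace loss at least $c_0$, although $R\to0$.*

### B. Debiased PCA

Debiased PCA returns the leading eigenspace of $\sum_n(y_ny_n^T-\operatorname{diag}y_n)$. Fix $0<q\le1/4$. Give half of the rows the rate $1+\alpha$ and the other half the rate $1-\alpha$. Let $\alpha$ take each of the values $\pm(1-q)$ with probability $q$, and let it be zero otherwise.

**Proposition 2.** *In this model, debiased PCA satisfies*

$$t\mathcal L\to1+\frac1{2q(1-q)^2}\quad\text{in probability},$$

*whereas $\limsup tR$ is bounded by an absolute constant that does not depend on $q$.*

All rows here have the same mean rate, and all vectors have the same total rate. The gap is therefore not caused by unequal row or column scales.

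## VI. Conclusion

Under the stated conditions, the optimal accuracy of high-dimensional Poisson subspace estimation is given by (1). It can be reached in one pass with memory proportional to the size of the answer. The same running sums, with a matrix forgetting factor, are optimal for local Gaussian drift.

The results are asymptotic. The tuning was chosen to simplify the proofs, and the resulting $o(1)$ terms decay very slowly. Growing rank, unbounded ratios between rates, a bounded number of observed entries per vector, and abrupt changes are not covered.

## Appendix A: Posterior Means and Fisher Information

We use subadditivity of $H^2$ over independent coordinates, and the bound $H^2(\operatorname{Pois}(z),\operatorname{Pois}(z'))\le(\sqrt z-\sqrt{z'})^2$. If $\max_i\|d_i'-d_i\|\le\epsilon$ with $\epsilon$ small, the joint laws of $(a,o)$ under $D$ and $D'$ therefore satisfy

$$H^2\le C\lambda\epsilon^2.\tag{6}$$

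**Lemma 1.** *Let $P,P'$ be laws of $(a,o)$ with $\|a\|\le2\kappa$, and let $\bar a,\bar a'$ be their posterior means. Then $\mathbb E_P\|\bar a-\bar a'\|^2\le CH^2(P,P')$.*

*Proof.* Since $a$ is bounded, $\|\bar a-\bar a'\|\le CH(P_{a|o},P'_{a|o})$. Let $P''$ have marginal $P_o$ and conditional law $P'_{a|o}$. Then $\mathbb E_PH^2(P_{a|o},P'_{a|o})=H^2(P,P'')$. Finally,

$$H(P,P'')\le H(P,P')+H(P'_o,P_o)\le2H(P,P').\qquad\square$$

**Lemma 2.** *Let $\Omega=\mathbb E[\bar a\bar a^T]$. Then*

$$\mathbb E\|a-\bar a\|^2\le C/\lambda,\qquad\Omega\succeq\nu I/C,\qquad\kappa^{-2}\Omega\preceq J_i\preceq\kappa\Omega,\qquad R\asymp1/m.$$

*Proof.* By (3), $a^\circ=D^Tx/N$ has conditional mean $a$ and mean squared error at most $C/\lambda$. The posterior mean does at least as well. For a unit vector $v$,

$$1/\kappa\le\mathbb E(v^Ta)^2=\mathbb E[(v^Ta^\circ)(v^T\bar a)]\le(C/\nu)^{1/2}(v^T\Omega v)^{1/2}.$$

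This proves the second claim. The third follows from $1/\kappa\le d_i^T\bar a\le\kappa^2$. Together they give $R\le C/m$.

Now apply Lemma 1 with a model in which all rates equal $\rho$. It gives $\mathbb E\|\bar a-\mathbb Ea\|^2\le C\lambda$. Since $K\ge2$, there is a unit vector $v\perp\mathbb Ea$. It satisfies $v^T\Omega v\le C\nu$, so $R\ge1/(Cm)$. □

**Lemma 3.** *Let $pN\to\infty$ and $\epsilon\to0$. Let $F_i(D')$ be the Fisher information for row $i$ in one observation, with $G$ and the other rows known. Uniformly over $i$ and over $\max_j\|d_j'-d_j\|\le\epsilon$,*

$$(1-o(1))J_i\preceq J_i(D')\preceq(1+o(1))J_i,\qquad F_i(D')\preceq(1+o(1))\rho pJ_i.$$

*Proof.* By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded.

Suppose $\lambda\to\infty$. The first bound of Lemma 2 holds for both $D$ and $D'$. Hence $J_i$ and $J_i(D')$ both equal $\mathbb E[aa^T/d_i^Ta]+o(1)$, and $J_i\succeq I/C$. Revealing $a$ can only increase information, so $F_i(D')\preceq\rho p\,\mathbb E[aa^T/d_i'^Ta]$. Both claims follow.

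Suppose $\lambda$ is bounded. For a unit vector $v$, the function $f(a)=v^Ta/\sqrt{d_i^Ta}$ is bounded and Lipschitz on the convex hull of the support of $G$. Let $P,P'$ be the laws under $D,D'$. Lemma 1 and (6) give

$$\big|\|f(\bar a')\|_{L^2(P')}-\|f(\bar a)\|_{L^2(P)}\big|\le CH(P,P')=o(\sqrt\nu).$$

Also $\|f(\bar a)\|_{L^2(P)}^2=v^TJ_iv\ge\nu/C$. Replacing $d_i$ by $d_i'$ in $f$ costs a factor $1+O(\epsilon)$. This proves the first claim.

For the second claim, note that $\rho=\lambda/(pN)=o(\nu)$. The score is

$$\chi_i\,\mathbb E'\big[(y_i/d_i'^Ta-\rho)a\mid o\big].$$

The outcomes $y_i=0$ and $y_i\ge2$ contribute $O(p\rho^2)$ to its second moment. Let $a_-$ be the posterior mean given the rows other than $i$. Conditionally on those rows, the event $\{\chi_i=y_i=1\}$ has probability at most $\rho p\,d_i'^Ta_-$. On this event the score is $a_-/(d_i'^Ta_-)+O(\rho)$, because $e^{-\rho d_i'^Ta}=1+O(\rho)$. Therefore

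$$F_i(D')\preceq\rho p\big(\mathbb E'[a_-a_-^T/d_i'^Ta_-]+C\rho I\big)\preceq\rho p\big(J_i(D')+C\rho I\big).$$

The last step is conditional Jensen for the convex function $a\mapsto(v^Ta)^2/d_i'^Ta$. Since $\rho=o(\nu)$, the claim follows. □

## Appendix B: Proof of Theorem 1

Put $\eta=\omega^{-1/8}$.

**Lemma 4.** *W.h.p., the final $Q$ satisfies $\|P_V^\perp Q\|\le C\eta$.*

*Proof.* Within a block, let $\hat\Sigma=b^{-1}\sum a_na_n^T$ and $M_0=D\hat\Sigma D^T/N$. Given the coefficients, $M=M_0-\operatorname{diag}(M_0)+E$ with $E$ centered. The diagonal term has norm at most $C/N$.

Write $\xi=x-Da$, and fix unit vectors $v,v'$. The contribution of one sample to $b\,v^TEv'$ has a linear and a quadratic part in $\xi$. In the linear part, the coefficient of $\xi_j$ is at most $C(|v_j|+|v_j'|)/\sqrt N$ in size. By (3), this part has variance at most $C/\lambda$. The quadratic part is $N^{-1}\sum_{i\ne j}v_iv_j'\xi_i\xi_j$, with variance at most $C/\lambda^2$. By (4),

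$$\mathbb E(v^TEv')^2\le\frac C{b\lambda\nu}\le\frac C{N\sqrt\omega\log N}.$$

The current $Q$ is independent of the block. Sum the last bound over orthonormal bases, apply Markov's inequality, and take a union bound over the $O(\log N)$ blocks. W.h.p., every block satisfies

$$\|(M-M_0)Q\|\le\eta,\qquad\|P_V(M-M_0)Q\|\le\eta/\sqrt N,\qquad\hat\Sigma\succeq I/(2\kappa).$$

The third bound fails with probability at most $C/b$ per block, by Chebyshev's inequality.

Let $s$ be the smallest singular value of $P_VQ$. The initial $Q$ is an orthonormalized Gaussian matrix, so $s\ge\sqrt{\eta/N}$ w.h.p. While this bound holds, every unit $v\in\mathbb R^K$ satisfies

$$\|P_VMQv\|\ge s/(4\kappa),\qquad\|P_V^\perp MQv\|\le\eta.$$

The next largest principal angle thus has tangent at most $4\kappa\eta/s$. In particular $1/s_{\rm new}\le1+1/(2s)$, so the bound on $s$ persists. After $\lceil\log_2N\rceil$ blocks we have $1/s\le3$. One more block proves the lemma. □

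*Change of coordinates.* By Lemma 4, we may rotate the coordinates of $\mathbb R^K$ so that $N^{-1}\sum_i\|u_i-d_i\|^2\le C\eta^2$. Let $B=(L/N)\sum_{j\in\mathcal F_1}u_jd_j^T$. Over the random folds, $B$ has mean $I+O(\eta)$ and variance $O(L/N)$. Thus w.h.p. $B=I+O(\eta)$, and every fold has at most $2N/L$ rows.

Condition on these events. Replace $a$ by $Ba$ and $d_i$ by $B^{-T}d_i$. The rates and $V$ are unchanged, $R$ changes by a factor $1+o(1)$, and Lemma 2 remains valid. In the new coordinates, $\|a\|,\|d_i\|\le2\kappa$ and $D^TD/N=I+O(\eta)$. Moreover,

$$\mathbb E[\tilde a\mid a]=a,\qquad\mathbb E[\|\tilde a-a\|^2\mid a]\le\frac{CL^2}\lambda,\qquad\frac1N\sum_i\big(\|u_i-d_i\|^2+\|c_i-d_i\|^2\big)\le\frac C{L^2}.\tag{7}$$

**Lemma 5.** *W.h.p., the start-up produces encoders with $\max_l\mathbb E\|g_l-\bar a\|^2\le C\nu/\sqrt L$, where the expectation is over a fresh vector.*

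*Proof.* Suppose $\lambda>\sqrt L$. Before projection, $g_l$ has conditional mean $(I+O(1/L))a$ and variance $O(1/\lambda)$. Hence $\mathbb E\|g_l-a\|^2\le C/\sqrt L$, and Lemma 2 finishes this case.

Suppose $\lambda\le\sqrt L$, so that $\rho\le\sqrt L/\omega$. We compare the true law $P$ with a law $P'$ under which the cell totals are sufficient. Put $f_j=[c_j^Ta]$ for $j\in\mathcal O_l$, and $f_j=1$ otherwise. Under $P'$, the law of $a$ is unchanged and the rows are conditionally independent. Row $j$ draws a $\operatorname{Pois}(\rho pf_j)$ count. A positive count is always observed, and a zero is observed with probability $p$.

Given $a$, write $z_j=d_j^Ta$. The two laws of row $j$ are:

| Outcome | Under $P$ | Under $P'$ |
|---|---|---|
| missing | $1-p$ | $(1-p)e^{-\rho pf_j}$ |
| count 0 | $pe^{-\rho z_j}$ | $pe^{-\rho pf_j}$ |
| count 1 | $\rho pz_je^{-\rho z_j}$ | $\rho pf_je^{-\rho pf_j}$ |
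| count at least 2 | $O(p\rho^2)$ | $O(p\rho^2)$ |

Their squared Hellinger distance is at most $C\rho p\{\rho+(z_j-f_j)^2\}$. At most $4N/L$ rows lie outside $\mathcal O_l$. Summing over rows and using (7) gives $H^2(P,P')\le C\lambda/L$.

Under $P'$, the posterior mean is a function of the cell totals. These totals equal the label $h_l$ except with $P$-probability $C\lambda/L$, by Markov's inequality. Now $\mathbb E[a\mid h_l]$ is the best approximation of $\bar a$ by a function of $h_l$. Lemma 1 therefore gives

$$\mathbb E\|\bar a-\mathbb E[a\mid h_l]\|^2\le C\lambda/L\le C\nu/\sqrt L.$$

It remains to control the table. Given $a$, the variables $\tilde a$ and $h_l$ are independent. Hence $\mathbb E[\tilde a\mid h_l]=\mathbb E[a\mid h_l]$ and $\mathbb E[\|\tilde a\|^2\mid h_l]\le CL^2/\nu$. A label of probability $q$ is seen $k\sim\operatorname{Bin}(b,q)$ times. Its contribution to the expected squared error of the table is at most

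$$q\,\mathbb E\frac{CL^2}{\nu(k+1)}\le\frac{CL^2}{b\nu}.$$

By (4), $b\nu^2\ge\sqrt\omega/\kappa$. The sum over labels and folds is thus at most $\nu\omega^{-1/2+o(1)}$. Markov's inequality completes the proof. □

*Proof of Theorem 1.* Condition on a successful start-up. Fix a row $i$, with fold $l$ and cell $c$, and write $g,w,S$ for $g_l,w_{l,c},S_{l,c}$. Put

$$e_i=L^{-1/4}+\|c-d_i\|.$$

These numbers are bounded, and their average tends to zero by (7).

Write $v^\sharp=\Omega^{-1/2}v$ for vectors and $X^\sharp=\Omega^{-1/2}X\Omega^{-1/2}$ for matrices. Let $w^c=\bar a/[c^T\bar a]$ and $J^c=\mathbb E[w^c\bar a^T]$. The eigenvalues of $J_i^\sharp$ and $(J^c)^\sharp$ lie in $[\kappa^{-2},\kappa]$, and these two matrices differ by $O(\|c-d_i\|)$.

The map $a\mapsto a/[c^Ta]$ is Lipschitz on the ball of radius $2\kappa$. By Lemmas 2 and 5, $\|(w-w^c)^\sharp\|_{L^2}\le CL^{-1/4}$. Since $w$ is a function of $o$, we may replace $a$ by $\bar a$ in the next two expectations. Cauchy–Schwarz then gives

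$$\mathbb E[wa^T]^\sharp=(J^c)^\sharp+O(L^{-1/4}),\qquad\mathbb E[ww^Td_i^Ta]^\sharp=J_i^\sharp+O(e_i).\tag{8}$$

Let $\varepsilon_i=x_i^+-\tilde a^Td_i$. Condition on $a$ and on the rows in $\mathcal O_l$, which exclude both $i$ and $\mathcal F_1$. Then $\varepsilon_i$ has mean zero, and $x_i^+$ has variance

$$\frac{d_i^Ta}{\rho p}+\frac{1-p}p(d_i^Ta-c^Tg)^2.\tag{9}$$

By (7), subtracting $\tilde a^Td_i$ changes this variance by $O(L/(\sqrt N\rho p))$. This includes the covariance term present when $i\in\mathcal F_1$.

The second term of (9) is negligible, because

$$\rho\,\mathbb E\big[\|w^\sharp\|^2(d_i^Ta-c^Tg)^2\big]=O(e_i).\tag{10}$$

Indeed, if $\lambda\le1$, the left side is at most $C\rho\le C/(pN)$. If $\lambda>1$, then $w^\sharp$ is bounded. Lemmas 2 and 5 then bound the left side by $C(e_i^2+\rho/\lambda)$, and $\rho/\lambda=1/(pN)$. We conclude that

$$\mathbb E[w\varepsilon_i]=0,\qquad\rho p\,\mathbb E[ww^T\varepsilon_i^2]^\sharp=J_i^\sharp+O(e_i).\tag{11}$$

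Let $t_1=t-t_0$. By (4) and (7), $S^\sharp/t_1$ has variance at most $CL^2/(t_1\nu^2)\le CL^2/m$. There are $\omega^{o(1)}$ such matrices. So w.h.p. all of them are within $L^{-1/4}$ of their means. Let $\mathcal E$ be this event, intersected with a successful start-up.

On $\mathcal E$, (8) shows that $S^\sharp/t_1$ has a bounded inverse, equal to $(J_i^\sharp)^{-1}+O(e_i)$. Hence

$$\hat d_i-d_i=\Omega^{-1/2}\big[(J_i^\sharp)^{-1}+O(e_i)\big]\frac1{t_1}\sum_{n>t_0}w_n^\sharp\varepsilon_{n,i}.$$

The summands are independent and centered. By (11) and $\|\Omega^{-1}\|\le C/\nu$,

$$\mathbb E\big[\|\hat d_i-d_i\|^21_{\mathcal E}\big]\le\frac{\operatorname{Tr}J_i^{-1}+Ce_i/\nu}{t_1\rho p}.$$

The average of the right side over $i$ is $(1+o(1))R$, since $R\asymp1/m$. Finally, $P_{\hat V}^\perp\hat D=0$ gives $\mathcal L(\hat V,V)\le(1+o(1))\|\hat D-D\|_F^2/N$. □

## Appendix C: Proof of Theorem 2

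We use the van Trees inequality [23], [24] in the following form. Let a smooth model have Fisher information $F(\theta)$. Let the prior have a continuously differentiable density that vanishes at the boundary or at infinity, with information matrix $F_0$. For a smooth Lipschitz function $\psi$ and any estimator $\hat\psi$,

$$\mathbb E(\hat\psi-\psi)(\hat\psi-\psi)^T\succeq\mathbb E[\psi']\,(\mathbb EF+F_0)^{-1}\,\mathbb E[\psi']^T.\tag{12}$$

The next lemma converts an estimate of the subspace into an estimate of its rows.

**Lemma 6.** *Let $\delta\to0$ and $D'=D^0+\Delta$. Suppose that $D^0$ is known to the estimator, has column space $V^0$, and satisfies $\max_i\|d_i^0-d_i\|=o(1)$. Suppose that $\|\Delta\|_F^2/(N\delta^2)$ is uniformly integrable and at most one w.h.p., and that $\|P_{V^0}\Delta\|_F=o_{\mathbb P}(\delta\sqrt N)$. Then every $\hat V$ yields an estimator $\tilde D$ with*

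$$\mathbb E\|\tilde D-D'\|_F^2/N\le\mathbb E\min\{\mathcal L(\hat V,V'),4\delta^2\}+o(\delta^2).$$

*Proof.* Let $\tilde D$ be the projection of $P_{\hat V}D^0$ onto the Frobenius ball of radius $\delta\sqrt N$ about $D^0$. By uniform integrability, events of vanishing probability contribute $o(\delta^2)$. We may therefore assume that $D'$ lies in the ball and that $\|P_{V^0}\Delta\|_F=o(\delta\sqrt N)$. Then $\|\tilde D-D'\|_F^2/N\le4\delta^2$.

If $\mathcal L(\hat V,V')\le4\delta^2$, we also have $\|P_{\hat V}-P_{V^0}\|\le C\delta$. In that case,

$$\|\tilde D-D'\|_F\le\|P_{\hat V}^\perp D'\|_F+\|P_{V^0}\Delta\|_F+C\delta\|\Delta\|_F\le\sqrt N\big(\sqrt{\mathcal L(\hat V,V')}+o(\delta)\big).\qquad\square$$

*Proof of Theorem 2.* Fix $A_0>0$ and put $\epsilon^2=A_0/m$. Let $D'=D+\Delta$, where the entries of $\Delta$ are independent with density $\epsilon^{-1}\cos^2(\pi x/(2\epsilon))$ on $[-\epsilon,\epsilon]$. This density has information $\pi^2/\epsilon^2$, and the prior is eventually supported in $\mathcal N$.

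We have $\mathbb E\|P_V\Delta\|_F^2\le K^2\epsilon^2$. So Lemma 6 applies with $\delta^2=K\epsilon^2$, and eventually $4\delta^2\le AR$.

Apply (12) to row $i$, conditionally on the other rows. By Lemma 3 and $t\rho pJ_i\succeq mI/C$,

$$\mathbb E\|\tilde d_i-d_i'\|^2\ge\operatorname{Tr}\Big[\big((1+o(1))t\rho pJ_i+\pi^2\epsilon^{-2}I\big)^{-1}\Big]\ge\frac{\operatorname{Tr}[(t\rho pJ_i)^{-1}]}{1+C/A_0+o(1)}.$$

Average over $i$, use Lemma 6, and let $A_0\to\infty$. □

## Appendix D: Proof of Theorem 3

Put $\beta=\sigma\sqrt{\rho p}$. The assumptions give

$$\beta t\to\infty,\qquad\beta\le C/\sqrt\omega,\qquad L\tau\to0,\qquad J_i\succeq I/C,\qquad R_\sigma=\frac{\sigma^2}{\beta N}\sum_i\operatorname{Tr}J_i^{-1/2}.$$

Some entry of some $\sigma W_n$ exceeds $\tau/2$ in size with probability at most $2NK\exp(-\tau^2/(8\sigma^2t))$. This tends to zero.

*Upper bound.* Condition on a successful start-up and use the coordinates of Appendix B. Fix a row $i$ and suppress its fold and cell. By Lemma 5 and Chebyshev's inequality, we may include the bounds $\hat J=J^c+O(L^{-1/4})$ in the start-up event. Then $\hat J=J_i+O(e_i)$, and the eigenvalues of $\Gamma=\beta\hat J^{1/2}$ are of order $\beta$.

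Condition also on the drift path, so that the observations are independent. Equations (8) and (10) concern bounded Lipschitz functions of $(a,g)$. They remain true under each $D_n$, with an additional $o(1)$. When $\lambda\le\sqrt L$, this follows from (6). When $\lambda>\sqrt L$, it follows because $\mathbb E\|g-a\|^2=o(1)$ under both $D$ and $D_n$.

We now have $\mathbb E[\tilde a_n\mid a_n]=B_na_n$, where

$$B_n=\frac LN\sum_{j\in\mathcal F_1}u_jd_{n,j}^T=I+O(L\tau).$$

Take $d_i^*=B_t^{-T}d_{t,i}$ as the target. The matrix with these rows spans $V_t$ and has Gram matrix $N(I+o(1))$.

Put $Z_n=\Gamma(I-\Gamma)^{t-n}$ and $\varepsilon_n=x_{n,i}^+-\tilde a_n^Td_i^*$. With sums over $t_0<n\le t$,

$$\hat d_i-d_i^*=(\Gamma S)^{-1}\sum_nZ_nw_n\varepsilon_n.$$

The weights satisfy

$$\sum Z_n=I+o(1),\quad\sum\|Z_n\|\le C,\quad\sum\|Z_n\|^2\le C\beta,\quad\sum\|Z_n\|\sqrt{t-n}\le C\beta^{-1/2}.$$

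The matrix $\Gamma S$ thus has mean $\hat J+o(1)$ and variance $O(L^2\beta)$. W.h.p. it equals $\hat J+o(1)$ simultaneously for all folds and cells. Let $\mathcal E$ also require this, and that $\varphi$ is never active. It suffices to bound the mean square of

$$X=\hat J^{-1}\sum_nZ_nw_n\varepsilon_n.$$

Given $a_n$ and the rows in $\mathcal O_l$, the mean of $\varepsilon_n$ is $a_n^T\gamma_n$, where

$$\gamma_n=(d_{n,i}-d_{t,i})+(B_t-B_n)^Td_i^*=o(1).$$

The calculation leading to (11) now gives

$$\mathbb E[w_n\varepsilon_n]=(\hat J+o(1))\gamma_n,\qquad\rho p\operatorname{Cov}(w_n\varepsilon_n)=\hat J+O(e_i)+o(1).$$

The matrices $Z_n$ commute with $\hat J$, and $\sum Z_n^2\preceq\Gamma(2I-\Gamma)^{-1}$. Also $\beta/(\rho p)=\sigma^2/\beta$. The total variance of $X$ given the path is therefore at most

$$\frac{\sigma^2}{2\beta}\big(\operatorname{Tr}\hat J^{-1/2}+O(e_i)+o(1)\big).\tag{13}$$

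Next average over paths on which $\varphi$ is inactive. On these paths the increments of row $i$ coincide with independent Gaussian vectors of covariance $\sigma^2(I+o(1))$. Independence across rows bounds the mean square of $B_t-B_n$ by $CL^2\sigma^2(t-n)/N$. Up to an error $o(\sigma/\sqrt\beta)$ in $L^2$, the conditional mean of $X$ is therefore $\sum_nZ_n(d_{n,i}-d_{t,i})$.

In this sum, the increment at time $k$ has coefficient $-\sum_{n<k}Z_n$, and

$$0\preceq\sum_{n<k}Z_n\preceq(I-\Gamma)^{t-k+1}.$$

The mean square of the sum is thus at most

$$(1+o(1))\sigma^2\operatorname{Tr}[(2\Gamma)^{-1}]=(1+o(1))\frac{\sigma^2}{2\beta}\operatorname{Tr}\hat J^{-1/2}.\tag{14}$$

Add (13) and (14), replace $\hat J$ by $J_i+O(e_i)$, and average over $i$. This proves the upper bound.

*Lower bound.* Return to the original coordinates. Fix $A_0$, put $k=\lceil A_0/\beta\rceil$, and reveal the walks up to time $t-k$. Lemma 6 applies with $D^0=D_{t-k}$ and $\delta^2=2K\sigma^2k$. Indeed, $\Delta$ is dominated entrywise in absolute value by the independent Gaussian matrix $\sigma(W_t-W_{t-k})$, and equals it w.h.p.

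For row $i$, also reveal the paths of the other rows. We may assume that the entries of row $i$ of $\sigma W_{t-k}$ are at most $\tau/2$ in size. Let $\theta_1,\dots,\theta_k$ be the following values of that row. Apply (12) with $\psi=\varphi(\theta_k)$.

The Jacobian of $\varphi$ is bounded and equals $I$ with probability $1-o(1)$. By Lemma 3, the averaged data information is block diagonal, with blocks at most $(1+o(1))\rho pJ_i$. The prior information is the quadratic form $\sigma^{-2}\sum_j\|v_j-v_{j-1}\|^2$, with $v_0=0$.

Successive Schur complements show that the last diagonal block of the inverse total information is at least $\Pi_k$, where

$$\Pi_0=0,\qquad\Pi_j^{-1}=(\Pi_{j-1}+\sigma^2I)^{-1}+(1+o(1))\rho pJ_i.$$

Consider an eigenvector of $J_i$ with eigenvalue $\mu$, and let $q_j$ be the corresponding eigenvalue of $\beta\Pi_j/\sigma^2$. Then $0\le q_j\le j\beta$ and

$$q_j-q_{j-1}=\beta\big(1-\mu q_{j-1}^2+o(1)\big).$$

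This is an Euler scheme for $q'=1-\mu q^2$. Hence $q_k=\mu^{-1/2}\tanh(A_0\sqrt\mu)+o(1)$, uniformly for $1/C\le\mu\le C$. Sum over eigenvalues, average over rows, and apply Lemma 6, noting that eventually $4\delta^2\le AR_\sigma$. Letting $A_0\to\infty$ completes the proof. □

## Appendix E: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The model satisfies A1–A3 with $d_i=(1,v_i/s)$ and $a=(1,s\alpha)$, where $s^2=\|v\|^2/N$.

Scale both columns of a nonnegative candidate $\hat D$ to have average entry $1/2$. A zero column may first be replaced by a copy of the other. After optimizing the scale of each coefficient vector, the log-likelihood is a constant plus

$$\Phi(\hat D)=\sum_n\max_\pi\sum_iy_{n,i}\log(\hat d_i^T\pi),$$

where $\pi$ ranges over probability vectors.

Consider the candidate whose columns indicate the two halves of the rows. A vector with at most one count contributes zero. A vector with $k\ge2$ counts contributes at least $-k\log2$. The total counts are i.i.d. $\operatorname{Pois}(\lambda)$, so $\max\Phi\ge-t\lambda^2$ w.h.p.

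Write $\sum_ny_{n,i}=q_it\lambda/N$. A Chernoff bound gives $\max_i|q_i-1|\to0$ in probability. Let $M_i$ and $m_i$ be the larger and smaller entries in row $i$ of a maximizer. Then $\Phi\le(t\lambda/N)\sum_iq_i\log M_i$ and $\sum_i(M_i+m_i)=N$. Consequently,

$$\frac1N\sum_i(M_i-1-q_i\log M_i+m_i)\le\lambda.$$

Fix $\epsilon=1/100$. Every summand is at least $-o(1)$. It is bounded away from zero unless $|M_i-1|\le\epsilon$ and $m_i\le\epsilon$. For small $\lambda$, all but $\epsilon N$ rows are therefore entrywise within $\epsilon$ of $(1,0)$ or $(0,1)$. The column averages force each of these two groups to contain at least $N/3$ rows.

Take any $\gamma\in\mathbb R^2$. If $\|\gamma\|_\infty\ge3$, the entries of $\hat D\gamma$ have size at least 2 on one group. Otherwise, all but $\epsilon N$ of them lie within $6\epsilon$ of $\gamma_1$ or $\gamma_2$, whereas at least half of the $v_i$ are at distance $1/8$ or more from both numbers. In either case $\|v-\hat D\gamma\|^2\ge c_0N$. Since $v\in V$ and $\|v\|^2\le N$, the loss is at least $c_0$. □

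*Proof of Proposition 2.* Here $\rho=1$, $d_i=(1,\pm1)$ and $a=(1,\alpha)$. Put

$$\Sigma=\mathbb E[aa^T]=\operatorname{diag}\big(1,\,2q(1-q)^2\big).$$

Since $\lambda=N\to\infty$, Lemma 2 gives $J_i\to\mathbb E[aa^T/(1\pm\alpha)]$. The quadratic form of this limit is at least

$$(1-2q)v_1^2+(v_1\mp(1-q)v_2)^2.$$

This is uniformly positive definite for $q\le1/4$, which bounds $tR$.

Let $U=D/\sqrt N$ and $\xi_n=y_n-Da_n$. After division by $tN$, the PCA matrix is $U\hat\Sigma U^T+\Xi U^T+U\Xi^T+E$, where $\hat\Sigma\to\Sigma$ in probability and

$$\Xi=\frac1{t\sqrt N}\sum_n\xi_na_n^T,\qquad E=\frac1{tN}\sum_n(\xi_n\xi_n^T-\operatorname{diag}y_n).$$

Conditional independence gives

$$\mathbb E\|\Xi\|_F^2+\mathbb E\|E\|_F^2=O(1/t),\qquad\mathbb E\|P_V\Xi\|_F^2+\mathbb E\|EU\|_F^2=O(1/(tN)).$$

With suitable signs, the leading eigenvectors and eigenvalues therefore satisfy $\|\hat U-U\|\to0$ and $\hat\Lambda\to\Sigma$ in probability. The eigenvector equation yields

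$$P_V^\perp\hat U=P_V^\perp(\Xi U^T+E)\hat U\hat\Lambda^{-1}=\Xi\Sigma^{-1}+o_{\mathbb P}(t^{-1/2}).$$

Given the coefficients, the rows of $\sqrt{tN}\,\Xi$ are independent and centered, with bounded fourth moments. Their average covariance is $\hat\Sigma$, because the average rate in every vector is one. The law of large numbers gives $t\mathcal L=t\|P_V^\perp\hat U\|_F^2\to\operatorname{Tr}\Sigma^{-1}$ in probability. □
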